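# Sharp Limits on the Advantage of Preconditioned Gradient Descent for Over-Parameterized Neural Networks under Every Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Li (2026a) train a wide two-layer ReLU network on the unit sphere in $\mathbb R^d$ by a Preconditioned Gradient Descent (PGD) that raises the Neural Tangent Kernel (NTK) operator to the power $s+2$. Their risk bound improves on a bound for vanilla gradient descent (GD) by a logarithmic factor. We determine how large the advantage of PGD can actually be. When both methods are optimally stopped on the same problem with $n$ samples, the largest ratio of their risks, over all covariate distributions and all targets in the interpolation ball, has order exactly
$$(\log n)^{1+\frac{d-1}{d}\cdot\frac{2s+1}{2s+4}}.$$
If the power is replaced by any spectral preconditioner that favors large eigenvalues, even one chosen with knowledge of the target, the exact order is $(\log n)^{2-1/d}$. For general kernels the ratio can be polynomial in $n$. The logarithmic limit comes from a regularity property of the NTK spectrum, which we prove for every probability measure on the sphere.

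**Keywords:** Nonparametric Regression, Preconditioned Gradient Descent, Neural Tangent Kernel, Instance-Wise Lower Bound

## 1. Introduction

A sufficiently wide network trained by GD behaves like a kernel method with the NTK (Jacot et al., 2018). Preconditioning the gradient changes the spectrum of this kernel (Geifman et al., 2024), and similar transformations appear in semi-supervised learning (Zhai et al., 2024). Yang and Li (2026a) construct a preconditioner that replaces each eigenvalue $\lambda_j$ by $\lambda_j^{s+2}$. They prove a high-probability minimax rate without a logarithmic confidence factor, and PGD beats GD in their simulations. They point out that they compare upper bounds only, so it remains open whether GD must lose anything.

In expectation, early-stopped kernel GD is already minimax optimal over interpolation balls (Blanchard and Mücke, 2018). An advantage in expected risk must therefore appear on individual problems. Instance-wise comparisons have been studied for linear regression (Dhillon et al., 2013; Ali et al., 2019; Wu et al., 2025). Most recently, Kim et al. (2026) showed that principal component regression dominates all monotone spectral filters. Velikanov et al. (2024) computed the risks of spectral filters in two models with power-law spectra. To our knowledge, no earlier result limits how much a sharper filter can gain for the NTK without assumptions on the covariates.

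We prove such a limit and show that it is attained. The result is a lower bound on the risk of PGD that holds for each distribution and each target separately. The distribution may be singular, may have atoms, and may depend on $n$.

Section 2 gives the setup and Section 3 summarizes the results. Section 4 defines the algorithms, Section 5 states the theorems, and Section 6 proves them from key technical results. Those results are proved in the appendices.

**Notations.** Fix $d\ge3$ and $s\ge1$, and put
$$p=s+2,\qquad \beta=\frac{d-1}{d},\qquad \gamma=1+\beta\Big(1-\frac3{2p}\Big),\qquad L=\log n .$$
The geodesic distance on $\mathcal X=\mathbb S^{d-1}$ is $\theta$, and $\|\cdot\|_P$ is the norm of $L^2(P)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $s$, the target radius, the noise law and the initialization scale. In particular, they do not depend on $n$, $P$ or the target. The sample size exceeds a constant of the same kind.

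## 2. Problem Setup

### 2.1 Two-Layer Neural Network

The covariates $S=(x_i)_{i=1}^n$ are i.i.d. from an arbitrary Borel probability measure $P$ on $\mathcal X$. The responses are $y_i=f^*(x_i)+\varepsilon_i$. The noise is i.i.d., centered, sub-Gaussian and independent of everything else, with fixed variance $\sigma_0^2>0$. The network is
$$f(W,x)=m^{-1/2}\sum_{r=1}^m a_r\max\{w_r^\top x,0\}.$$
We use the symmetric initialization of Yang and Li (2026a). Neurons come in independent pairs, which share a $\mathcal N(0,\kappa^2I_d)$ weight and have opposite signs $a_r=\pm1$. Only $W$ is trained.

### 2.2 Kernel and Target Function

The NTK is $K(x,x')=(\pi-\theta)\cos\theta/(2\pi)$, where $\theta=\theta(x,x')$. Let $\mathcal H$ be its reproducing kernel Hilbert space and let $K_x=K(x,\cdot)$. We have $K(x,x)=1/2$, and $K$ is 1-Lipschitz in each argument. Hence
$$\|K_x-K_{x'}\|_{\mathcal H}^2\le2\theta(x,x').\tag{1}$$

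Define the operators $\Sigma=\int K_x\otimes K_x\,dP$ and $\Sigma_n=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$ on $\mathcal H$. The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the NTK integral operator, and they sum to $1/2$. We append zeros if there are only finitely many.

Let $\mathcal H(\mu_0)$ be the ball of radius $\mu_0$ in $\mathcal H$. The target class of Yang and Li is the interpolation ball
$$[\mathcal H]^p(\mu_0)=\Sigma^{(p-1)/2}\,\mathcal H(\mu_0)\subseteq\mathcal H(\mu_0).$$

## 3. Summary of Main Results

Table 1 gives the largest possible factor by which preconditioning reduces the optimally stopped risk of GD. Each entry is both an upper and a lower bound, up to constants.

| Covariate distribution | PGD with parameter $s$ | Best smoothing preconditioner |
|---|---|---|
| Fixed, with $\lambda_j\asymp j^{-d/(d-1)}$ as in Yang and Li (2026a) (Theorem 5.2) | $(\log n)^{\frac{d-1}{d}\cdot\frac{s+1}{s+2}}$ | $(\log n)^{1-1/d}$ |
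| Arbitrary (Theorem 5.1) | $(\log n)^{1+\frac{d-1}{d}\cdot\frac{2s+1}{2s+4}}$ | $(\log n)^{2-1/d}$ |

*Table 1: Largest ratio of the risk of GD to the risk of the preconditioned method.*

The first row is attained by the linear and quadratic targets in the simulations of Yang and Li. The second row is our main result.

## 4. Training by Gradient Descent and Preconditioned Gradient Descent

Let $z_W(x)=m^{-1/2}(a_r\mathbf 1\{w_r^\top x\ge0\}x)_{r\le m}$, and write $z_0$ for its value at initialization. We take the learning rate to be one, so the update is
$$W_{t+1}=W_t-\frac1n\,M\sum_{i=1}^n z_{W_t}(x_i)\big(f(W_t,x_i)-y_i\big).$$
GD uses $M=I$. PGD draws an independent sample $q_1,\dots,q_N$ from $P$ and uses
$$M=\frac1{N^2}\sum_{i,j}K^{(s)}(q_i,q_j)\,z_0(q_i)z_0(q_j)^\top,\qquad K^{(s)}(x,x')=\langle K_x,\Sigma^{s-1}K_{x'}\rangle_{\mathcal H}.$$

For large $m$ and $N$, both networks follow the reference dynamics (Lemma 6.5)
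$$f_0=0,\qquad f_{t+1}=f_t-\frac1n\sum_{i=1}^n\big(f_t(x_i)-y_i\big)\,\varphi(\Sigma)K_{x_i}.\tag{2}$$
Here $\varphi\equiv1$ for GD and $\varphi(\lambda)=\lambda^{p-1}$ for PGD.

We call any nondecreasing $\varphi:[0,1]\to[0,1]$ a *smoothing preconditioner*. This class includes projections onto leading eigenspaces, an idea also used by Yang and Li (2026b). Define
$$\mathrm{Risk}_S(t)=\mathbb E_\varepsilon\|f_t-f^*\|_P^2,\qquad \mathcal R_\varphi=\mathbb E_S\inf_{t\ge0}\mathrm{Risk}_S(t),$$
and write $\mathcal R_{\rm GD}$ and $\mathcal R_{\rm PGD}$ for the two special cases. The stopping time may depend on $P$, $f^*$ and $S$, but not on the noise. Lower bounds on $\mathcal R_{\rm PGD}$ therefore cover the stopping rule $\widehat T$ of Yang and Li. All our upper bounds use deterministic times $t\le n$.

## 5. Main Results

### 5.1 The Largest Advantage of Preconditioning

**Theorem 5.1.**

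1. For every $P$, every $f^*\in\mathcal H(\mu_0)$ and every smoothing preconditioner $\varphi$,
$$\mathcal R_{\rm PGD}\gtrsim L^{-\gamma}\,\mathcal R_{\rm GD},\qquad \mathcal R_\varphi\gtrsim L^{-1-\beta}\,\mathcal R_{\rm GD}.$$
2. Both bounds are attained. For each $n$ there are a distribution $P$ with full support and a target $f^*\in[\mathcal H]^p(\mu_0)$ such that $\mathcal R_{\rm PGD}\asymp1/n$ and $\mathcal R_{\rm GD}\asymp L^\gamma/n$. For another such pair and a projection $\varphi$, we have $\mathcal R_\varphi\asymp1/n$ and $\mathcal R_{\rm GD}\asymp L^{1+\beta}/n$.
3. For every $P$ and every $f^*\in[\mathcal H]^p(\mu_0)$, we have $\mathcal R_{\rm PGD}\lesssim\mathcal R_{\rm GD}$.

Part 3 is an analogue of the dominance results cited in the introduction. Parts 1 and 2 determine the size of the dominance.

**Theorem 5.2.** Fix $P$ with $\lambda_j\asymp j^{-1/\beta}$, and allow constants to depend on $P$. For every $f^*\in\mathcal H(\mu_0)$ and every smoothing preconditioner $\varphi$,
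$$\mathcal R_{\rm PGD}\gtrsim L^{-\beta(1-1/p)}\mathcal R_{\rm GD},\qquad \mathcal R_\varphi\gtrsim L^{-\beta}\mathcal R_{\rm GD}.$$
If $f^*\in[\mathcal H]^p(\mu_0)$ is a fixed nonzero finite combination of eigenfunctions, then as $n\to\infty$,
$$\mathcal R_{\rm GD}\asymp L^\beta/n,\qquad \mathcal R_{\rm PGD}\asymp L^{\beta/p}/n,$$
and a suitable projection has $\mathcal R_\varphi\asymp1/n$. These last constants also depend on $f^*$.

### 5.2 Regularity of the NTK Spectrum

For $\lambda>0$, define
$$\mathcal N_q(\lambda)=\sum_j\min\{1,\lambda_j/\lambda\}^q\quad(1\le q<\infty),\qquad \mathcal N_\infty(\lambda)=\#\{j:\lambda_j\ge\lambda\}.$$

**Theorem 5.3.** Let $P$ be any probability measure on $\mathcal X$. Let $q\in[1,\infty]$, $\lambda>0$, $\Lambda\ge\max\{1,\log(1/\lambda)\}$ and $A\ge\Lambda^{1/q}$. Then
$$\mathcal N_1(\lambda/A)\le C_d\,A^\beta\Lambda^{1-\beta/q}\big(1+\mathcal N_q(\lambda)\big).$$

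For $k\ge j$ with $\lambda_k>0$, the choice $q=\infty$, $\lambda=2\lambda_j$ and $A=\lambda/\lambda_k$ gives
$$\lambda_k\lesssim\lambda_j\Big(\frac{j\log(e/\lambda_j)}{k}\Big)^{d/(d-1)}.$$
The case $j=1$ is the classical decay bound for arbitrary measures (Birman and Solomyak, 1967). Theorem 5.3 says that the same decay restarts from every eigenvalue, after a delay of at most a logarithmic factor in the index.

### 5.3 Extension to Finite Networks

**Corollary 5.4.** Let $T\ge n$, $\min\{m,N\}\ge CnT^6$ and $\|f^*\|_P^2\ge1/n$. The statements about GD and PGD in Theorems 5.1 and 5.2 remain true when their risks are replaced by
$$\mathbb E\min_{t\le T}\mathbb E_\varepsilon\|f(W_t,\cdot)-f^*\|_P^2 .$$

We have not optimized the requirement on $m$ and $N$.

## 6. Roadmap of Proofs

We first bound the risk on both sides by population quantities. We then run GD long enough to match the bias of the preconditioned method. Theorem 5.3 bounds the extra variance that this causes.

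### 6.1 Basic Definitions

Since (2) is linear, we rescale so that $\mu_0=1$. Functions in $\ker\Sigma$ vanish on the support of $P$, so we work in $(\ker\Sigma)^\perp$. Let $(v_j)$ be an $\mathcal H$-orthonormal eigenbasis of this space. Put $b_j^2=\lambda_j\langle f^*,v_j\rangle_{\mathcal H}^2$, so that $\sum_jb_j^2=\|f^*\|_P^2\le1$. Define
$$h_j(t)=1-(1-\lambda_j\varphi(\lambda_j))^t,$$
$$\mathcal B(t)=\sum_j(1-h_j(t))^2b_j^2,\qquad V(t)=\sum_jh_j(t)^2,\qquad U(t)=\sum_j\frac{h_j(t)^2}{\lambda_j}.$$
A subscript indicates the algorithm when needed. We repeatedly use $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$, and
$$\tfrac12\min\{1,t\lambda_j\varphi(\lambda_j)\}\le h_j(t)\le\min\{1,t\lambda_j\varphi(\lambda_j)\}.\tag{3}$$

For $t\ge1$, the spectral cutoff is $\ell_t=\sup\{\lambda\in[0,1]:t\lambda\varphi(\lambda)\le1\}$. It is nonincreasing in $t$, and $\ell_1=1$. Monotonicity of $\varphi$ and (3) give
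$$h_j(t)\le\min\{1,\lambda_j/\ell_t\},\qquad \#\{j:\lambda_j>\ell_t\}\le4V(t).\tag{4}$$

Finally, let $\lambda_*$ be the unique solution of $n\lambda_*=576(1+\mathcal N_1(\lambda_*))$. Since $\mathcal N_1(\lambda)\le1/(2\lambda)$, we have $1/n\le\lambda_*\lesssim n^{-1/2}$.

### 6.2 Key Technical Results

Lemmas 6.1–6.3 use no property of the kernel except $K(x,x)\le1/2$.

**Lemma 6.1.** We always have $\mathcal R_\varphi\gtrsim\min\{\|f^*\|_P^2,1/n\}$. If $U(t)\le n/576$, then with probability at least $1/2$ over $S$,
$$\mathrm{Risk}_S(u)\ge\begin{cases}\mathcal B(t)/2-12V(t)/n&\text{for all }u\le t,\\[2pt] \sigma_0^2(2V(t)-1)/(16n)&\text{for all }u\ge t.\end{cases}$$

**Lemma 6.2.** Suppose $f^*\in\varphi(\Sigma)^{1/2}\mathcal H(1)$ and $1\le t\le n$. Then $\mathcal B(t)\le1/t$ and
$$\mathbb E_S\mathrm{Risk}_S(t)\lesssim\mathcal B(t)+\frac1n\sum_j\min\{1,t\lambda_j\varphi(\lambda_j)\}.$$
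If $t\le\sqrt n$, the sum can be replaced by $V(t)$.

**Lemma 6.3.** If $\|f^*\|_P^2\ge1/n$, at least one of the following holds.

- (A) Some $t\ge1$ satisfies $\ell_t\ge\lambda_*$ and $\mathcal B(t)+(1+V(t))/n\lesssim\mathcal R_\varphi$.
- (B) $(1+\mathcal N_\infty(\lambda_*))/n\lesssim\mathcal R_\varphi$.

**Lemma 6.4.** For $0<h\le\epsilon\le c$, there is a distribution $P$ with full support such that
$$\epsilon/2\le\lambda_2\lesssim\epsilon,\qquad \lambda_3\lesssim h,\qquad \sum_{j\ge3}\lambda_j\lesssim h\log(1/h),$$
and $\mathcal N_\infty(u)\gtrsim(h/u)^\beta\log(1/h)$ for all $0<u\le ch$.

**Lemma 6.5.** For both GD and PGD, if $m_0=\min\{m,N\}\ge CT^6$, then
$$\mathbb E\max_{t\le T}\|f(W_t,\cdot)-f_t\|_\infty^2\lesssim T^6/m_0 .$$

### 6.3 Proofs of the Main Results

**Proof of Theorem 5.1.** If $\|f^*\|_P^2<1/n$, then Lemma 6.1 and the choice $t=0$ give $\mathcal R_\varphi\asymp\|f^*\|_P^2$ for every $\varphi$. Parts 1 and 3 follow in this case. We assume $\|f^*\|_P^2\ge1/n$ from now on.

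*Part 1.* Lemma 6.2, applied at time $\min\{\tau,n\}$, gives for every integer $\tau\ge1$
$$\mathcal R_{\rm GD}\lesssim\mathcal B_{\rm GD}(\tau)+\frac{1+\mathcal N_1(1/\tau)}n.\tag{5}$$

Apply Lemma 6.3 to $\varphi$. In case (B), take $\tau=\lceil1/\lambda_*\rceil$, so that $\mathcal B_{\rm GD}(\tau)\le\lambda_*$. The definition of $\lambda_*$, and Theorem 5.3 with $q=\infty$, $A=1$ and $\Lambda=L$, give
$$\mathcal R_{\rm GD}\lesssim\frac{1+\mathcal N_1(\lambda_*)}n\lesssim L\,\mathcal R_\varphi.$$
This is stronger than both claims.

In case (A), put $\ell=\ell_t\in[1/n,1]$ and $\tau=\lceil L/\ell\rceil$. If $\lambda_j\le\ell/2$, then $1-h_j(t)\ge1/2$ by (4). Otherwise $(1-\lambda_j)^{2\tau}\le1/n$. Therefore
$$\mathcal B_{\rm GD}(\tau)\le4\mathcal B(t)+1/n.$$
Apply Theorem 5.3 with $q=\infty$, $\lambda=2\ell$, $A=4L$ and $\Lambda=L$. With (4), it gives $\mathcal N_1(1/\tau)\lesssim L^{1+\beta}(1+V(t))$. Now (5) proves the claim for general $\varphi$.

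For PGD in case (A), a shorter run of GD suffices. Here $\ell=t^{-1/p}$, and we take $\tau=\lceil2L^{1-1/p}/\ell\rceil$. Write $x=\lambda_j/\ell$. If $x\le L^{1/p}$, then
$$(1-\lambda_j)^\tau\le e^{-2L^{1-1/p}x}\le e^{-2x^p}\le1-h_j(t).$$
If $x>L^{1/p}$, then $(1-\lambda_j)^\tau\le n^{-2}$. Thus $\mathcal B_{\rm GD}(\tau)\le\mathcal B(t)+1/n$.

By (3), $\mathcal N_{2p}(\ell)\le4V(t)$. Theorem 5.3 with $q=2p$, $\lambda=\ell$, $A=3L^{1-1/p}$ and $\Lambda=L$ gives
$$\mathcal N_1(1/\tau)\lesssim L^{\beta(1-1/p)}L^{1-\beta/(2p)}(1+V(t))=L^\gamma(1+V(t)).$$
Again (5) proves the claim.

*Part 2.* Take $P$ from Lemma 6.4 with $\epsilon=n^{-1/(4p)}$ and with $h\in[\epsilon L^{-3/(2p)},\epsilon]$ to be chosen. Then $\log(1/h)\asymp L$. Let $f^*=\lambda_2^{(p-1)/2}v_2$. It lies in $[\mathcal H]^p(1)$, and $\|f^*\|_P^2\asymp n^{-1/4}$.

Consider GD at time $\tau=\lfloor L/(16\lambda_2)\rfloor$. By (3), both $U_{\rm GD}(\tau)$ and $V_{\rm GD}(\tau)$ are at most $\tau^2\lesssim L^2n^{1/6}$. Also,
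$$\mathcal B_{\rm GD}(\tau)\ge e^{-4\tau\lambda_2}\|f^*\|_P^2\gtrsim n^{-1/2}.$$
Since $h\tau\to\infty$, Lemma 6.4 gives $V_{\rm GD}(\tau)\ge\frac14\mathcal N_\infty(1/\tau)\gtrsim L(h\tau)^\beta$. Lemma 6.1 now yields
$$\mathcal R_{\rm GD}\gtrsim\frac Ln\Big(\frac{hL}\epsilon\Big)^\beta.\tag{6}$$

First choose $h=\epsilon L^{-3/(2p)}$, so that (6) reads $\mathcal R_{\rm GD}\gtrsim L^\gamma/n$. Run PGD for $t=\lceil L/\lambda_2^p\rceil\le\sqrt n$ steps. Then $\mathcal B(t)\le n^{-2}$ and
$$V(t)\le2+t^2\lambda_3^{2p-1}\sum_{j\ge3}\lambda_j\lesssim1+L^3(h/\epsilon)^{2p}\lesssim1.$$
Lemma 6.2 gives $\mathcal R_{\rm PGD}\lesssim1/n$.

Next choose $h=c\epsilon$, with $c$ so small that $\lambda_3<\lambda_2$. Now (6) reads $\mathcal R_{\rm GD}\gtrsim L^{1+\beta}/n$. Take $\varphi(\lambda)=\mathbf 1\{\lambda\ge\lambda_2\}$ and $t=\lceil L/\lambda_2\rceil\le\sqrt n$. Then $\mathcal B(t)\le n^{-2}$ and $V(t)\le2$, so $\mathcal R_\varphi\lesssim1/n$.

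In both examples, the reverse inequalities follow from Lemma 6.1 and Part 1.

*Part 3.* Apply Lemma 6.3 to GD. In case (B), run PGD for $n$ steps. Its bias is at most $1/n$. Since $p\ge3$ and $\lambda_*\lesssim n^{-1/2}$,
$$\sum_j\min\{1,n\lambda_j^p\}\le\mathcal N_\infty(\lambda_*)+n\lambda_*^{p-1}\lesssim\mathcal N_\infty(\lambda_*)+1.$$

In case (A), let $\tau$ be the time it provides, and run PGD for $t=\min\{n,\lceil\tau^p\rceil\}$ steps. By (3), $\sum_j\min\{1,t\lambda_j^p\}\lesssim V_{\rm GD}(\tau)$. If $t=n$, the bias is at most $1/n$. Otherwise the inequality $e^{-x^p}\le e^{2-2x}$, at $x=\tau\lambda_j$, gives $\mathcal B_{\rm PGD}(t)\lesssim\mathcal B_{\rm GD}(\tau)$. Lemma 6.2 finishes both cases. ∎

**Proof of Theorem 5.2.** The assumed decay gives $\mathcal N_1(\lambda/A)\lesssim A^\beta(1+\mathcal N_\infty(\lambda))$ for all $\lambda>0$ and $A\ge1$. Using this in place of Theorem 5.3 in Part 1 above proves the two inequalities.

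Now fix a nonzero finite combination $f^*$. At $\tau=\lfloor L/8\rfloor$, GD satisfies
$$\mathcal B(\tau)\ge4^{-\tau}\|f^*\|_P^2\gtrsim n^{-1/4},\qquad U(\tau)\le\tau^2,\qquad V(\tau)\asymp L^\beta.$$
Lemma 6.1 gives $\mathcal R_{\rm GD}\gtrsim L^\beta/n$.

Let $\lambda_\circ$ be the smallest eigenvalue occurring in $f^*$. At $t=\lceil L/\lambda_\circ^p\rceil$, PGD has $\mathcal B(t)\le n^{-2}$ and $V(t)\lesssim L^{\beta/p}$. At the same time, the projection $\mathbf 1\{\lambda\ge\lambda_\circ\}$ has $\mathcal B(t)\le n^{-2}$ and $V(t)\lesssim1$. Lemma 6.2 bounds both risks from above. The two inequalities already proved give the remaining bounds. ∎

**Proof of Corollary 5.4.** All upper bounds above use times $t\le n$. The theorems therefore remain true when the infimum defining the risks is restricted to $t\le T$. These restricted risks are at least $c/n$ by Lemma 6.1. For large $C$, the error in Lemma 6.5 is at most $c/(4n)$. The inequality $(a+b)^2\le2a^2+2b^2$ then shows that each network risk is within a factor of four of its reference risk. ∎

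### 6.4 Difference from Existing Kernel Learning Theory

Kernel learning theory usually assumes an upper bound on the eigenvalues. Such a bound cannot give Theorem 5.1, as the following example shows.

Let $\epsilon=n^{-1/(4p)}$ and $k=\lfloor\epsilon^{-3/4}\rfloor$. On the uniform cube $\{\pm1\}^{k+1}$, take the kernel $\sum_j\lambda_jx_jx_j'$ with
$$\lambda_1=\epsilon,\qquad\lambda_2=\dots=\lambda_{k+1}=\epsilon^{5/4}.$$
Then $\lambda_j\lesssim j^{-5/3}\le j^{-d/(d-1)}$. Let $f^*=\epsilon^{(p-1)/2}v_1$. Lemma 6.1 at time $\lfloor1/\epsilon\rfloor$ gives $\mathcal R_{\rm GD}\gtrsim\epsilon^{-1/4}/n$. Lemma 6.2 at time $\lceil L\epsilon^{-p}\rceil$ gives $\mathcal R_{\rm PGD}\lesssim1/n$. So PGD gains a factor of order at least $n^{1/(16p)}$.

The gain comes from a long flat block of eigenvalues just below the signal. Theorem 5.3 shows that no covariate distribution produces such a block for the NTK.

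## 7. Conclusion

In the kernel regime and on its interpolation ball, optimally stopped PGD is never worse than GD by more than a constant factor. It can be better by an unbounded factor, but that factor is at most $(\log n)^\gamma$, and the exponent is exact. No other power, projection or smoothing preconditioner gains more than $(\log n)^{2-1/d}$. At a fixed noise level, a polynomial improvement over GD must therefore come from outside this class of methods.

## Appendix A. Mathematical Tools

**A.1. Spectrum under the uniform measure** (Bietti and Mairal, 2019, proof of Proposition 5). On spherical harmonics of even degree $k$, the kernel $K$ has eigenvalue $\asymp(1+k)^{-d}$. Hence every smooth even function $g$ lies in $\mathcal H$, and $\|g\|_{\mathcal H}\asymp\|(I-\Delta)^{d/4}g\|_{\rm Unif}$. Here $\Delta$ is the spherical Laplacian.

**A.2. Heinz inequality** (Kato, 1961). Let $A_1,A_2$ be positive self-adjoint operators on two Hilbert spaces, and let $J$ be a linear map between the spaces. If $\|Jx\|\le C\|x\|$ and $\|A_2Jx\|\le C\|A_1x\|$ for all $x$, then $\|A_2^\vartheta Jx\|\le C\|A_1^\vartheta x\|$ for $\vartheta\in[0,1]$.

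**A.3. Empirical resolvents** (Mourtada and Rosasco, 2022). Let $G$ be the empirical second-moment operator of $n$ i.i.d. Hilbert space vectors of norm at most one, and let $\bar G=\mathbb EG$. For $\lambda>0$,
$$\mathbb E\operatorname{tr}[\bar G(G+\lambda)^{-1}]\le\Big(1+\frac1{n\lambda}\Big)\operatorname{tr}[\bar G(\bar G+\lambda)^{-1}].$$

**A.4. Concentration.** For a class of sets of fixed VC dimension, the uniform deviation of an empirical measure of $k$ points exceeds $u$ with probability at most $Ce^{-cku^2}$. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. The same tail bound holds for the deviation of a mean of $k$ i.i.d. Hilbert space vectors of norm at most one (Pinelis, 1994, Theorem 3.5).

## Appendix B. Detailed Proofs

Put $\Phi=\varphi(\Sigma)$ and $\zeta=\frac1n\sum_i\varepsilon_iK_{x_i}$. Then $f_t-f^*=\xi_t-r_t$, where
$$r_t=(I-\Phi\Sigma_n)^tf^*,\qquad \xi_t=\sum_{u<t}(I-\Phi\Sigma_n)^u\Phi\zeta.$$
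Hence $\mathrm{Risk}_S(t)=\|r_t\|_P^2+\mathbb E_\varepsilon\|\xi_t\|_P^2$.

Let $G=\Phi^{1/2}\Sigma_n\Phi^{1/2}$, so that $0\preceq G\preceq I/2$, and let $\pi_t(x)=\sum_{u<t}(1-x)^u$. Since $(I-\Phi\Sigma_n)\Phi^{1/2}=\Phi^{1/2}(I-G)$,
$$\xi_t=\Phi^{1/2}\pi_t(G)\Phi^{1/2}\zeta,\qquad \mathbb E_\varepsilon\|\xi_t\|_P^2=\frac{\sigma_0^2}n\operatorname{tr}[\Phi\Sigma\,\pi_t(G)^2G].\tag{7}$$
In particular, the conditional variance is nondecreasing in $t$.

Define $\bar r_t$ and $\bar\xi_t$ by replacing $\Sigma_n$ with $\Sigma$ in $r_t$ and $\xi_t$. Then
$$\|\bar r_t\|_P^2=\mathcal B(t),\qquad \langle\bar\xi_t,v_j\rangle_{\mathcal H}=\frac{h_j(t)}{\lambda_j}\langle\zeta,v_j\rangle_{\mathcal H}.$$
For $g=r$ or $g=\xi$, subtracting the two recursions gives
$$g_u-\bar g_u=\sum_{k<u}(I-\Phi\Sigma)^{u-1-k}\Phi(\Sigma-\Sigma_n)g_k.$$

Fix $t$, and write $h_j$, $V$, $U$ for the values at time $t$. Let $\delta_j=\|(\Sigma-\Sigma_n)v_j\|_{\mathcal H}$ and $g_{\max}=\max_{k\le t}\|g_k\|_{\mathcal H}$. For $u\le t$, the $v_j$-coordinate of $g_u-\bar g_u$ is at most $h_j\delta_jg_{\max}/\lambda_j$ in absolute value. Therefore
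$$\|g_u-\bar g_u\|_P^2\le Xg_{\max}^2,\qquad \|g_u-\bar g_u\|_{\mathcal H}^2\le Yg_{\max}^2,\tag{8}$$
where $X=\sum_jh_j^2\delta_j^2/\lambda_j$ and $Y=\sum_jh_j^2\delta_j^2/\lambda_j^2$. Since $\mathbb E\delta_j^2\le\frac1n\mathbb E[v_j(x)^2K(x,x)]\le\lambda_j/(2n)$,
$$\mathbb EX\le\frac V{2n},\qquad\mathbb EY\le\frac U{2n}.\tag{9}$$

**Proof of Lemma 6.1.** For the first claim, assume $\|f^*\|_P>0$. Given $S$, the $L^2(P)$ coordinate of $f_t$ along $f^*/\|f^*\|_P$ has the form $a^\top y$ for some $a\in\mathbb R^n$. By Cauchy–Schwarz,
$$\mathrm{Risk}_S(t)\ge\big(\|f^*\|_P-a^\top f^*(S)\big)^2+\sigma_0^2|a|^2\ge\frac{\sigma_0^2\|f^*\|_P^2}{\sigma_0^2+|f^*(S)|^2}.$$
The right side does not depend on $t$, and Jensen's inequality proves the claim.

For the second claim, put $\hat\lambda_j=\langle v_j,\Sigma_nv_j\rangle_{\mathcal H}$ and
$$\hat V=\sum_jh_j^2\hat\lambda_j/\lambda_j,\qquad\hat U=\sum_jh_j^2\hat\lambda_j/\lambda_j^2.$$
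Then $\mathbb E\hat U=U$, and
$$\mathbb E_\varepsilon\|\bar\xi_t\|_P^2=\sigma_0^2\hat V/n,\qquad\mathbb E_\varepsilon\|\bar\xi_t\|_{\mathcal H}^2=\sigma_0^2\hat U/n.$$
By (9) and Markov's inequality, the event
$$X\le3V/n,\qquad Y\le1/4,\qquad\hat U\le6U$$
has probability at least $1/2$. It depends only on $S$.

On this event, (8) gives $g_{\max}\le2\max_{k\le t}\|\bar g_k\|_{\mathcal H}$. Thus $r_{\max}\le2$ and $\xi_{\max}\le2\|\bar\xi_t\|_{\mathcal H}$. For $u\le t$, it follows that
$$\|r_u\|_P^2\ge\mathcal B(u)/2-4X\ge\mathcal B(t)/2-12V/n.$$

Next, $|\hat\lambda_j-\lambda_j|\le\delta_j$ implies $|\hat V-V|\le\sqrt{VY}\le V/2+1/8$. Therefore
$$\mathbb E_\varepsilon\|\xi_t\|_P^2\ge\frac{\sigma_0^2}n\Big(\frac{\hat V}2-4X\hat U\Big)\ge\frac{\sigma_0^2}n\Big(\frac V4-\frac1{16}-\frac{72UV}n\Big)\ge\frac{\sigma_0^2(2V-1)}{16n}.$$
By (7), this bound extends to all $u\ge t$. ∎

**Proof of Lemma 6.2.** Write $f^*=\Phi^{1/2}v$ with $\|v\|_{\mathcal H}\le1$. Then $\mathcal B(t)\le\sup_{0\le x\le1}x(1-x)^{2t}\le1/t$. Moreover, $r_u=\Phi^{1/2}(I-G)^uv$ has $\mathcal H$-norm at most one. By (8) and (9),
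$$\mathbb E\|r_t\|_P^2\le2\mathcal B(t)+V/n.$$
By (3), $V$ is at most the sum in the lemma.

For the variance, we have $\pi_t(x)^2x\le\pi_t(x)\le2/(x+1/t)$. Equation (7) and A.3 with $\bar G=\Phi\Sigma$ give
$$\mathbb E\|\xi_t\|_P^2\le\frac{4\sigma_0^2}n\sum_j\min\{1,t\lambda_j\varphi(\lambda_j)\}.$$

Finally, (7) gives $\xi_{\max}\le t\|\zeta\|_{\mathcal H}$, and $\mathbb E_\varepsilon\|\zeta\|_{\mathcal H}^2\le\sigma_0^2/n$. By (8) and (9), $\mathbb E\|\xi_t\|_P^2\lesssim(1+t^2/n)V/n$. This proves the last claim. ∎

**Proof of Lemma 6.3.** Put $R=\mathcal R_\varphi+1/n$, so that $R\asymp\mathcal R_\varphi$ by Lemma 6.1. Let $C_1=1+32/\sigma_0^2$. The set $I=\{t\ge1:\ell_t\ge\lambda_*\}$ is an interval of integers containing $1$. By (4),
$$U(t)\le\mathcal N_1(\ell_t)/\ell_t\le n/576\qquad(t\in I).$$
Also $V(1)\le1/4$, and $V(t+1)\le4V(t)$ for $t\ge1$.

Suppose some $t\in I$ has $V(t)\ge C_1nR$, and take the first such $t$. Then $V(t)\le4C_1nR$. The second bound in Lemma 6.1 exceeds $2R$, so the first must be at most $2R$. Hence $\mathcal B(t)\lesssim R$, and (A) holds.

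Otherwise $V(t)<C_1nR$ throughout $I$. If $I$ has a last element $t$, then (4) gives $\mathcal N_\infty(\lambda_*)\le4V(t+1)\le16C_1nR$. This is (B).

If $I$ is infinite, then with probability at least $1/2$ the events of Lemma 6.1 occur for infinitely many $t$. When they do,
$$\inf_u\mathrm{Risk}_S(u)\ge\tfrac12\inf_t\mathcal B(t)-12C_1R.$$
Thus $\inf_t\mathcal B(t)\lesssim R$, and (A) holds. ∎

**Proof of Lemma 6.5.** We use the usual count of activation changes, as in Yang and Li (2026a). Let $K_\varphi(x,x')=\langle K_x,\Phi K_{x'}\rangle_{\mathcal H}$, and let $\Sigma_Q$ be the empirical operator of the auxiliary sample. Let $e_0$ be the sum of

- $\sup_{x,x'}|z_0(x)^\top z_0(x')-K(x,x')|$;
- the uniform deviation of the empirical law of the initial weights over the slabs $\{w:|w^\top x|\le R\}$;
- $\|\Sigma_Q-\Sigma\|_{\rm HS}$.

By A.4, $\Pr(e_0>u)\le Ce^{-cm_0u^2}$.

Suppose every neuron of $W$ and $W'$ is within distance $R$ of its initial value. At any input, the fraction of changed activations is at most $e_0+CR$. Thus $|z_W(x)^\top z_{W'}(x')-K(x,x')|\lesssim e_0+R$. For PGD, we also use $|K^{(s)}|\le1/2$ and $\|\Sigma_Q\Sigma^{s-1}\Sigma_Q-\Sigma^{s+1}\|\le e_0$. For both algorithms we obtain
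$$\sup_{x,x'}|z_W(x)^\top Mz_{W'}(x')-K_\varphi(x,x')|\lesssim e_0+R.\tag{10}$$

Let $u_t$ be the residual vector of the network, and put $|u|_n=|u|/\sqrt n$. In one step, each neuron moves by at most $|u_t|_n/\sqrt m$. Integration along the step gives
$$f(W_{t+1},x)=f(W_t,x)-\frac1n\sum_iH_t(x,x_i)u_{t,i}.$$
Here $H_t(x,x')$ is the average of $z_W(x)^\top Mz_{W_t}(x')$ over the segment $W\in[W_t,W_{t+1}]$. It always satisfies $|H_t|\le1$.

Set $D=C(e_0+T|y|_n/\sqrt m)$ with $C$ large, and suppose $TD\le1$. The reference residual map is a contraction. Induction using (10) therefore gives, for $t<T$,
$$|u_t|_n\le(1+D)^t|y|_n\le3|y|_n,\qquad\|H_t-K_\varphi\|_\infty\le D.$$
The network and reference residuals then differ by at most $3TD|y|_n$ in $|\cdot|_n$. Summing the updates, the two functions differ uniformly by at most $CT^2D|y|_n$. The second moment of this bound is $\lesssim T^6/m_0$.

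If $TD>1$, both functions are still bounded by $2^T|y|_n$. Since $|y|_n$ is sub-Gaussian, this event has probability at most $Ce^{-cm_0/T^4}$. By Cauchy–Schwarz, its contribution is also $\lesssim T^6/m_0$ when $m_0\ge CT^6$. ∎

## Appendix C. Results about the Eigenvalue Decay

The tools in this appendix are classical. Upper bounds from partitions adapted to a measure go back to Birman and Solomyak (1967). Counting eigenvalues by disjoint heavy cubes appears in Fefferman (1983), and Kesseböhmer and Niemann (2022) study decay exponents for arbitrary measures. Our example adapts the logarithmic accumulation of bound states for inverse-square potentials (Kirsch and Simon, 1988). We use these ideas to compare different levels of one spectrum, with constants independent of the measure.

Because A.1 concerns even functions, we use the pseudometric $\rho=\min\{\theta,\pi-\theta\}$. A ball $B(z,r)=\{x:\rho(x,z)\le r\}$ is a pair of antipodal caps. Its *double* is $B(z,2r)$, and its *weight* is $rP(B(z,r))$.

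**Lemma C.1.** There is $c_0=c_0(d)\in(0,1]$ with the following property. If finitely many balls of radii at most $1/2$ have disjoint doubles and weights $\omega_1\ge\omega_2\ge\cdots$, then $\lambda_i\ge c_0\omega_i$ for every $i$.

**Proof.** Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For the $l$-th ball $B(z_l,r_l)$, put $\psi_l(x)=\chi(\rho(x,z_l)/r_l)$. These functions are smooth and even, with disjoint supports. For $g=\sum_{l\le i}a_l\psi_l$, it follows that
$$\|g\|_{\rm Unif}^2\lesssim\sum_la_l^2r_l^{d-1},\qquad\|(I-\Delta)^dg\|_{\rm Unif}^2\lesssim\sum_la_l^2r_l^{d-1-4d}.$$
By A.2 with $\vartheta=1/4$ and A.1, we get $\|g\|_{\mathcal H}^2\lesssim\sum_la_l^2/r_l$. On the other hand,
$$\langle g,\Sigma g\rangle_{\mathcal H}=\|g\|_P^2\ge\omega_i\sum_la_l^2/r_l.$$
The min–max principle completes the proof. ∎

**Proof of Theorem 5.3.** Put $J=1+\mathcal N_q(\lambda)$. In Steps 1 and 2, all radii belong to $\{2^{-1},2^{-2},\dots\}$.

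*Step 1: few centers account for all heavy balls.* Call a ball heavy if its weight is at least $\lambda/c_0$. Its radius is then at least $\lambda$. Go through the radii in increasing order. At each radius, keep selecting heavy balls whose doubles are disjoint from all doubles selected so far. By Lemma C.1, at most $\mathcal N_\infty(\lambda)$ balls are selected in total.

Let $F$ consist of their centers and one arbitrary point, so that $|F|\le J$. By maximality, every heavy ball $B(z,r)$ satisfies $\rho(z,F)\le4r$.

*Step 2: a cover with small total weight.* For each radius $r\ge\lambda$, choose a maximal $r$-separated subset of the shell
$$\{x:8r<\rho(x,F)\le16r\}.$$
By volume, it has $O(|F|)$ points. Let $\mathcal C$ be the collection of balls of radius $r$ centered at these points, over all such $r$. It has $O(J\Lambda)$ members and covers $\{x:\rho(x,F)\ge16\lambda\}$. By Step 1, no member is heavy.

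On the double of a member with radius $r$, we have $6r<\rho(\cdot,F)\le18r$. So two doubles can meet only if their radii are within a factor of three. By separation, each double meets $O(1)$ others. We can therefore split $\mathcal C$ into $O(1)$ families, each with disjoint doubles.

In each family, the $i$-th largest weight is at most $\min\{\lambda_i,\lambda\}/c_0$, by Lemma C.1 and because no member is heavy. Hölder's inequality bounds the total weight $\Omega$ of $\mathcal C$:
$$\Omega\lesssim\lambda\sum_{i\le CJ\Lambda}\min\{1,\lambda_i/\lambda\}\lesssim\lambda(J\Lambda)^{1-1/q}J^{1/q}=\lambda J\Lambda^{1-1/q}.$$

*Step 3: refinement.* Let $k=(A\Lambda^{-1/q})^\beta\ge1$. A ball of radius $r$ has a geodesic net with $O(k)$ points and mesh $rk^{-1/(d-1)}$. Take such a net for each member of $\mathcal C$ and for each ball $B(z,16\lambda)$ with $z\in F$. The union $Z$ of these nets satisfies
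$$|Z|\lesssim J\Lambda k,\qquad\int\theta(x,Z)\,dP\le k^{-1/(d-1)}(\Omega+16\lambda).$$

Let $E$ be the span of $\{K_z:z\in Z\}$. The variational characterization of eigenvalues and (1) give
$$\sum_{j>|Z|}\lambda_j\le\int\operatorname{dist}_{\mathcal H}(K_x,E)^2\,dP\le2\int\theta(x,Z)\,dP.$$
Consequently,
$$\mathcal N_1(\lambda/A)\le|Z|+\frac A\lambda\sum_{j>|Z|}\lambda_j\lesssim J\Lambda\big(k+A\Lambda^{-1/q}k^{-1/(d-1)}\big)=2J\Lambda k.$$
This is the stated bound. ∎

**Proof of Lemma 6.4.** Fix orthogonal points $z,z'\in\mathcal X$, and write $\theta_x=\theta(x,z)$. Define
$$d\nu=\max\{\theta_x,\sqrt h\}^{-d}\,d\mathrm{Unif},\qquad P=p_0\delta_z+\epsilon\delta_{z'}+h\nu.$$
Since $\nu(\mathcal X)\lesssim h^{-1/2}$, the normalizing mass satisfies $p_0\ge1/2$ when $c$ is small. The measure $P$ has full support.

*Upper bounds.* Let $\Sigma'=\int(K_x-K_z)\otimes(K_x-K_z)\,d\nu$. By (1),
$$\operatorname{tr}\Sigma'\le2\int\theta_x\,d\nu\lesssim\log(1/h).$$
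The operator $\Sigma'$ has the same norm as the integral operator on $L^2(\nu)$ with kernel $\langle K_x-K_z,K_y-K_z\rangle_{\mathcal H}$. Since $K$ is 1-Lipschitz, this kernel is at most $2\min\{\theta_x,\theta_y\}$ in absolute value. Moreover,
$$\int\min\{\theta_x,\theta_y\}\,\theta_y^{1/2}\,d\nu(y)\lesssim\int_0^\infty\min\{\theta_x,u\}\,u^{-3/2}\,du=4\theta_x^{1/2}.$$
The Schur test gives $\|\Sigma'\|\lesssim1$.

Since $K(z,z')=0$, the operator $\Sigma_0=p_0K_z\otimes K_z+\epsilon K_{z'}\otimes K_{z'}$ has nonzero eigenvalues $p_0/2$ and $\epsilon/2$. We also have
$$\Sigma_0\preceq\Sigma\preceq\Sigma_0+2h\nu(\mathcal X)\,K_z\otimes K_z+2h\Sigma'.$$
Weyl's inequalities give $\epsilon/2\le\lambda_2\le\epsilon/2+Ch$ and $\lambda_{j+2}\le2h\lambda_j(\Sigma')$. The first three claims follow.

*Lower bound on the count.* Let $0<b\le1/10$. For each dyadic $R\in[\sqrt h,1/4]$, choose $\gtrsim b^{-(d-1)}$ points in $\{5R/4\le\theta_x\le7R/4\}$ at mutual distance at least $5bR$. Consider the balls of radius $bR$ around these points. Their doubles lie in the shell $\{R<\theta_x<2R\}$ and its antipode, so they are disjoint, also across different values of $R$. Each ball has weight
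$$\gtrsim bR\cdot hR^{-d}(bR)^{d-1}=hb^d.$$
There are $\gtrsim\log(1/h)$ values of $R$. Lemma C.1 therefore gives
$$\mathcal N_\infty(c'hb^d)\gtrsim b^{-(d-1)}\log(1/h).$$
Choosing $b$ so that $c'hb^d=u$ proves the last claim. ∎
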